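# The Optimal Convergence Exponent of the Laplace-Dithered Event Trigger in Distributed Estimation with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Zhang and Johansson estimate a parameter over a lossy sensor network with one-bit event-triggered packets. At the bit-rate $k^{-\nu}$, $0\le\nu<1$, they obtain the squared error $k^{-(1-\nu)}$ up to logarithms. This paper determines how far their transmitter can be pushed. Suppose the sensors share one dither and react only to received bits that contradict their own. Then, for large enough gains and independent losses, the same encoder and trigger give the mean square error $O(k^{-\min\{1,\,2(1-\nu)\}})$.

Three lower bounds are proved for almost every parameter, assuming that some sensor is blind to one direction. With i.i.d. Gaussian noise, no causal fusion rule improves this exponent. With independent Laplace dithers, no trigger applied to the dithered signal improves the exponent $1-\nu$. With a preassigned convex silent set and boundedly many convex quantizer cells, the almost sure error cannot be $o(k^{-(1-\nu)})$ at this bit-rate. Finally, a trigger with a nonconvex silent set attains the mean square error $O(1/k)$ with $O(\ln k)$ packets.

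## I. INTRODUCTION

A battery-powered sensor spends much of its energy on radio transmission. A distributed estimator should therefore be judged by the accuracy it obtains from a given number of packets.

One line of work shortens the packets by dithered or probabilistic quantization [3], [4]. Another makes them rare. With real-valued messages, Sahu, Jakovetić and Kar [5] obtain a mean square error of order $1/k$ from $k^{\delta}$ transmissions, for any $\delta>1/2$. He et al. [6] obtain a decaying communication rate by event triggering. Ke et al. [2] combine both savings: a sensor adds a Laplace dither to one coordinate of its estimate and sends the sign only when the magnitude exceeds a growing threshold.

Wang, Zhao, Zhang and Johansson [1] carry this mechanism over to binary measurements and lossy links, where a receiver cannot tell silence from loss. They divide each received bit by the delivery probability. At the bit-rate $O(k^{-\nu})$ they obtain the almost sure error $O(\sqrt{(\ln k)^{1+\tau}/k^{1-\nu}})$, and they interpret this as a trade-off between communication and convergence. Their result is an upper bound. It leaves open whether the trade-off comes from the trigger, the dither or the treatment of lost packets.

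This paper separates the three causes. Throughout, a packet is a memoryless function of the sender's current estimate and of exogenous randomness, as in [1], [2].

- **A faster algorithm for the same transmitter.** With a common dither, a new reconstruction and large enough gains, the encoder and trigger of [1] give the mean square error $O(k^{-1}+k^{-2(1-\nu)})$. The centralized order $1/k$ is thus reached with $O(\sqrt k)$ one-bit packets and no acknowledgements. Sending when the dithered signal is small, instead of large, reduces the count to $O(\ln k)$ (Theorem 1).
- **Mean square lower bounds for all causal fusion rules.** Suppose some sensor is blind to one direction. For almost every parameter, the term $k^{-2(1-\nu)}$ is unavoidable with the trigger of [1]. The term $k^{-1}$ is unavoidable for i.i.d. Gaussian noise. With independent Laplace dithers, no trigger or quantizer applied to the dithered signal improves the exponent $1-\nu$ (Theorem 2).
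- **An almost sure lower bound for all convex triggers.** Under the same blindness condition, consider any preassigned convex silent sets and boundedly many convex quantizer cells. For $\nu\ge1/2$ and almost every parameter, the almost sure rate of Theorem 1(i) is optimal in this class up to a factor $\ln\ln k$ (Theorem 3).

Several ingredients come from other settings. Comparing two numbers with one shared random threshold estimates their difference with variance proportional to their distance. This is the correlated sampling device of Mayekar, Suresh and Tyagi [7, Sec. 4.1], who credit Holenstein; see also [8], [9]. That device needs the sender's bit whatever its value, so it must be modified when a missing packet is ambiguous.

A squared error $N^{-2}$ from $N$ known thresholds, and lower bounds by counting cells, are familiar in oversampled quantization of a fixed signal [10], [11]. Here the quantized signals are moving estimates, which a fusion rule may perturb on purpose to signal. The lower bounds handle this through the link between prediction and estimation, in the spirit of Rissanen [12]. The reversed trigger uses the information carried by transmission times, as in pulse-position modulation and [13].

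Section II states the model and Section III gives the algorithm. Section IV contains the theorems and their proofs. Section V evaluates them on the example of [1], and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Graph theory

The sensors $1,\dots,m$, with $m\ge2$, are the vertices of an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$. Sensor $i$ has the neighbors $\mathcal N_i=\{j:a_{ij}>0\}$. The Laplacian is $\mathcal L$, and $\lambda_2$ is its second smallest eigenvalue.

### B. System description

At time $k\ge1$, sensor $i$ observes
$$s_{k,i}=\mathbf 1\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\},\tag{1}$$
where $\theta\in\mathbb R^n$ is unknown, $\phi_{k,i}$ is a regressor, $d_{k,i}$ is noise and $C_i$ is a fixed threshold. From its estimate $\hat\theta_{k-1,i}$, a coding vector $\psi_k$ and a dither $\omega_{k,i}$, it forms
$$x_{k,i}=\psi_k^T\hat\theta_{k-1,i},\qquad u_{k,i}=Q_k(x_{k,i}+\omega_{k,i}).\tag{2}$$
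It is silent if $u_{k,i}=0$, and otherwise sends $u_{k,i}$ to all its neighbors. Sensor $i$ sees only $\gamma^d_{k,ij}u_{k,j}$ from neighbor $j$, where $\gamma^d_{k,ij}\in\{0,1\}$ is zero when the link loses the packet.

The encoder and trigger of [1] together form the *outer trigger*
$$Q_k(y)=\mathbf 1\{y>\hat C_k\}-\mathbf 1\{y<-\hat C_k\},\qquad \hat C_k=\nu\ln k.\tag{3}$$
We also consider, for a constant $w>0$, the *inner trigger*
$$Q_k(y)=\mathbf 1\{|y|\le w_k\},\qquad w_k=\min\{1,wk^{-\nu}\}.\tag{4}$$

The vectors $(\omega_{k,1},\dots,\omega_{k,m})$ are independent over time, and each component has the density $g(y)=\frac12e^{-|y|}$. The dither is *private* if the components are independent, as in [2]. It is *common* if they all equal one variable $\omega_k$. A common dither does not depend on the data, so it can be agreed on beforehand, like $\psi_k$.

The number of packets and the global average bit-rate are
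$$N(k)=\sum_{l\le k}\sum_i|\mathcal N_i|\,\mathbf 1\{u_{l,i}\ne0\},\qquad \kappa(k)=\frac{N(k)}{k\sum_i|\mathcal N_i|}.$$

### C. Assumptions

Assumptions 1–5 are those of [1], with deterministic regressors and with the independence conditions made explicit.

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** The regressors and coding vectors are deterministic, with $\|\phi_{k,i}\|\le\bar\phi$ and $\|\psi_k\|\le\bar\psi$. There are an integer $h\ge1$ and $\delta_\phi,\delta_\psi>0$ such that, for all $k$,
$$\sum_{i=1}^m\sum_{l=k}^{k+h-1}\phi_{l,i}\phi_{l,i}^T\ge\delta_\phi^2I_n,\qquad \frac1h\sum_{l=k}^{k+h-1}\psi_l\psi_l^T\ge\delta_\psi^2I_n.$$

**Assumption 3.** $\theta$ lies in a known compact convex set $\Omega$. Put $\bar\theta=\max_{x\in\Omega}\|x\|$ and $B=\bar\psi\bar\theta$.

**Assumption 4.** Given all earlier noises, $d_{k,i}$ has a distribution function $F_{k,i}$ known to sensor $i$. Its density is at least $\underline f>0$ on $[C_i-\bar\phi\bar\theta,\,C_i+\bar\phi\bar\theta]$.

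**Assumption 5.** The $\gamma^d_{k,ij}$ are independent over times and links, and each vanishes with probability $p\in[0,1)$. Put $q=1-p$. The noise, loss and dither processes are mutually independent, and their laws do not depend on $\theta$.

The next assumption is used only for lower bounds. Some such condition is needed, since sensors that can each identify $\theta$ alone need no communication.

**Assumption 6 (Blind direction).** There is a unit vector $v$ with $\phi_{k,1}^Tv=0$ for all $k$.

A *causal fusion rule* is any measurable rule by which each sensor computes $\hat\theta_{k,i}\in\Omega$ from its measurements, its functions $F_{l,i}$, its dithers and its received symbols up to time $k$. It may use unlimited memory and independent auxiliary randomness. Since the estimates lie in $\Omega$, we have $|x_{k,i}|\le B$.

Let $\tilde\Theta_k$ stack the errors $\hat\theta_{k,i}-\theta$, and put
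$$V_k=\|\tilde\Theta_k\|^2,\qquad \Delta_{k,ij}=x_{k,j}-x_{k,i}.$$
Then $\Delta_{k,ij}^2\le2\bar\psi^2V_{k-1}$. We write $\mathbb E_{k-1}$ for expectation given all noises, dithers and losses up to time $k-1$. The letters $C$ and $c$ denote positive constants that do not depend on time and may change from line to line.

The problem is to find the fastest possible decay of $V_k$ at the bit-rate $O(k^{-\nu})$.

## III. ALGORITHM DESIGN

**Algorithm 1.** Fix gains $\alpha,\beta>0$ and initial estimates in $\Omega$. At time $k$, sensor $i$ performs three steps.

1. *Transmission.* Compute and send $u_{k,i}$ by (2), with the common dither $\omega_k$ and the trigger (3) or (4).

2. *Reconstruction of the disagreement.* For $j\in\mathcal N_i$ and the outer trigger, set
$$\hat\Delta_{k,ij}=\frac{\gamma^d_{k,ij}u_{k,j}\,\mathbf 1\{u_{k,j}\ne u_{k,i}\}}{g(\omega_k)}.\tag{5}$$
For the inner trigger, set
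$$\hat\Delta_{k,ij}=-\frac{\gamma^d_{k,ij}u_{k,j}\,(x_{k,i}+\omega_k)}{2w_k\,g(\omega_k)}.\tag{6}$$

3. *Fusion.* With $\Pi_\Omega$ the Euclidean projection, set $\hat\theta_{k,i}=\Pi_\Omega(\hat\theta_{k-1,i}+U_{k,i})$, where
$$U_{k,i}=\frac\beta k\phi_{k,i}\big(F_{k,i}(C_i-\phi_{k,i}^T\hat\theta_{k-1,i})-s_{k,i}\big)+\frac\alpha k\psi_k\sum_{j\in\mathcal N_i}a_{ij}\hat\Delta_{k,ij}.\tag{7}$$

**Remark 1.** Both reconstructions are zero when nothing arrives, so the receiver never has to interpret a missing packet. In (5), a received $+1$ that sensor $i$ did not itself produce proves that $x_{k,j}>x_{k,i}$. A received $-1$ that it did not produce proves the opposite. The weight $1/g(\omega_k)$ balances the two kinds of evidence, and packet loss thins both equally. The communication noise therefore vanishes when the sensors agree, even on a lossy link.

## IV. MAIN RESULTS

We first prove the rates of Algorithm 1 and then the lower bounds. Define $\sigma>0$ by
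$$\frac1\sigma=\frac{2mh}{\beta\underline f\delta_\phi^2}+\frac{1+2mh\bar\phi^2/\delta_\phi^2}{\alpha q\lambda_2\delta_\psi^2}.\tag{8}$$
This differs from the constant of the same name in [1]. The condition $2\sigma>1$ holds for all large gains. Algorithm 1 does not use $p$, and an upper bound on $p$ suffices to choose the gains.

**Theorem 1.** *Let Assumptions 1–5 hold and $2\sigma>1$. Then Algorithm 1 has the following properties for every $\theta\in\Omega$.*

*(i) With the outer trigger and $0\le\nu<1$, we have $\kappa(k)=O(k^{-\nu})$ a.s. and*
$$\mathbb EV_k=O\Big(\frac1k+\frac1{k^{2(1-\nu)}}\Big),\qquad \|\tilde\Theta_k\|=O\Big(\sqrt{\frac{\ln\ln k}{k}}+\frac{\ln\ln k}{k^{1-\nu}}\Big)\ \text{a.s.}$$
*If $\nu>1/2$, then $\limsup_k k^{2(1-\nu)}\mathbb EV_k\le C/q^2$, where $C$ depends on $\alpha$ and $p$ only through $\alpha q$.*

*(ii) With the inner trigger and $0\le\nu<1$, we have $\kappa(k)=O(k^{-\nu})$ a.s., $\mathbb EV_k=O(1/k)$ and $\|\tilde\Theta_k\|=O(\sqrt{\ln\ln k/k})$ a.s. If $\nu=1$ and $w$ is large enough, then $\mathbb EV_k=O(1/k)$ and $N(k)=O(\ln k)$ a.s.*

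*Proof.* **Part I: Moments of one step.** Write $\Delta=\Delta_{k,ij}$ and $\hat\Delta=\hat\Delta_{k,ij}$. For the outer trigger,
$$\{u_{k,j}=1\ne u_{k,i}\}=\{\hat C_k-x_{k,j}<\omega_k\le\hat C_k-x_{k,i}\},$$
$$\{u_{k,j}=-1\ne u_{k,i}\}=\{-\hat C_k-x_{k,i}\le\omega_k<-\hat C_k-x_{k,j}\}.$$
These intervals have lengths $\max\{\Delta,0\}$ and $\max\{-\Delta,0\}$. On both of them, $1/g(\omega_k)\le2e^Bk^\nu$. The weight in (5) cancels the density of $\omega_k$, so
$$\mathbb E_{k-1}\hat\Delta=q\Delta,\qquad|\hat\Delta|\le2e^Bk^\nu,\qquad\mathbb E_{k-1}\hat\Delta^2\le2e^Bk^\nu q|\Delta|.$$

For the inner trigger, $u_{k,j}=1$ means that $-\omega_k\in[x_{k,j}-w_k,\,x_{k,j}+w_k]$, and then $1/g(\omega_k)\le2e^{B+1}$. Integration over this interval gives
$$\mathbb E_{k-1}\hat\Delta=q\Delta,\qquad|\hat\Delta|\le e^{B+1}\Big(1+\frac{|\Delta|}{w_k}\Big),\qquad\mathbb E_{k-1}\hat\Delta^2\le2e^{B+1}\Big(1+\frac{\Delta^2}{w_k}\Big).$$

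Put $(b_k,\eta_k)=(\alpha k^{\nu-1},0)$ for the outer trigger and $(b_k,\eta_k)=(0,1/(kw_k))$ for the inner one. In both cases the stacked increment $U_k$ satisfies
$$\begin{aligned}\|U_k\|&\le C\big(k^{-1}+b_k+\eta_k\sqrt{V_{k-1}}\big),\\ \mathbb E_{k-1}\|U_k\|^2&\le\frac Ck\big(k^{-1}+b_k\sqrt{V_{k-1}}+\eta_kV_{k-1}\big).\end{aligned}\tag{9}$$
Here and in Part II, $C$ does not depend on $w$. For the outer trigger, it depends on $\alpha$ and $p$ only through $\alpha q$.

By Assumption 4 and $\mathbb E_{k-1}\hat\Delta=q\Delta$,
$$\tilde\Theta_{k-1}^T\mathbb E_{k-1}U_k\le-\frac1k\tilde\Theta_{k-1}^TA_k\tilde\Theta_{k-1},\tag{10}$$
where
$$A_k=\beta\underline f\,\mathrm{diag}_i\{\phi_{k,i}\phi_{k,i}^T\}+\alpha q\,\mathcal L\otimes\psi_k\psi_k^T.$$

**Part II: A drift inequality.** Let $\bar A_k=\frac1h\sum_{l=k}^{k+h-1}A_l$. We claim that
$$\bar A_k\ge\sigma I_{mn}.\tag{11}$$
Write a vector $X\in\mathbb R^{mn}$ as $X_i=x+Y_i$ with $\sum_iY_i=0$, and put $a=X^T\bar A_kX$. The two terms of $\bar A_k$ give
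$$\sum_i\sum_{l=k}^{k+h-1}(\phi_{l,i}^TX_i)^2\le\frac{ha}{\beta\underline f},\qquad\|Y\|^2\le\frac a{\alpha q\lambda_2\delta_\psi^2}.$$
By Assumption 2,
$$\delta_\phi^2\|x\|^2\le\frac{2ha}{\beta\underline f}+2h\bar\phi^2\|Y\|^2.$$
Hence $\|X\|^2=m\|x\|^2+\|Y\|^2\le a/\sigma$, which is (11).

To use (11) at every step, we perturb the Lyapunov function, a standard device in stochastic approximation. Set
$$R_k=\sum_{l=1}^{h-1}\Big(1-\frac lh\Big)A_{k+l},\qquad W_k=V_k-\frac2{k+1}\tilde\Theta_k^TR_k\tilde\Theta_k.$$
Then $A_k+R_k-R_{k-1}=\bar A_k$ and $(1-C/k)V_k\le W_k\le V_k$.

Now let $X=\tilde\Theta_{k-1}$. The projection is nonexpansive, so $V_k\le\|X+U_k\|^2$ and $\|\tilde\Theta_k-X\|\le\|U_k\|$. Since the errors and the matrices $R_k$ are bounded,
$$\Big|\frac2{k+1}\tilde\Theta_k^TR_k\tilde\Theta_k-\frac2kX^TR_kX\Big|\le\frac Ck\|U_k\|+\frac C{k^2}\le\|U_k\|^2+\frac C{k^2}.$$
With $Z_k=2X^TU_k+2\|U_k\|^2$, it follows that
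$$W_k\le W_{k-1}-\frac2kX^T(R_k-R_{k-1})X+Z_k+\frac C{k^2}.$$
Let $M_k=Z_k-\mathbb E_{k-1}Z_k$. By (9)–(11),
$$W_k\le W_{k-1}-\frac{2\sigma}kV_{k-1}+\frac Ck\big(k^{-1}+b_k\sqrt{V_{k-1}}+\eta_kV_{k-1}\big)+M_k.$$

Put $\mu=\sigma+\frac12\in(1,2\sigma)$. Young's inequality bounds $Cb_k\sqrt{V_{k-1}}$ by $\frac{2\sigma-\mu}2V_{k-1}$ plus a constant multiple of $b_k^2$. Moreover, $\eta_k\to0$ if $\nu<1$, and $\eta_k\to1/w$ for the inner trigger with $\nu=1$. So $C\eta_k\le\frac{2\sigma-\mu}2$ eventually, provided $w$ is large in the latter case. Since $W_{k-1}\le V_{k-1}$, for all large $k$ we obtain
$$W_k\le\Big(1-\frac\mu k\Big)W_{k-1}+\frac Ck\Big(\frac1k+b_k^2\Big)+M_k.\tag{12}$$

**Part III: Mean square rate and bit-rate.** Chung's lemma [14] states that if $a_k\le(1-\mu/k)a_{k-1}+Dk^{-1-\rho}$ for large $k$, with $\mu>\rho>0$ and $D>0$, then $\limsup k^\rho a_k\le D/(\mu-\rho)$.

Apply it to the expectation of (12), with $\rho=\min\{1,2(1-\nu)\}$ for the outer trigger and $\rho=1$ for the inner one. This gives the mean square rates. For the outer trigger with $\nu>1/2$, we may take $D=2C\alpha^2=2C(\alpha q)^2/q^2$, which gives the stated dependence on $q$.

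The conditional probability that a sensor transmits at time $k$ is at most $e^Bk^{-\nu}$ for (3) and at most $w_k$ for (4). By Lévy's conditional Borel–Cantelli lemma, $N(k)=O(\sum_{l\le k}l^{-\nu})$ a.s.

**Part IV: Almost sure rate.** Let $\nu<1$. Put $\varepsilon_t=(\ln\ln t)^2/t^{2(1-\nu)}$ for the outer trigger with $\nu\ge1/2$, and $\varepsilon_t=(\ln\ln t)/t$ in the other cases. For $t=2^j$ and a constant $K\ge1$ to be chosen, let
$$\ell_t=K^2\varepsilon_t,\qquad\delta=\frac1{K\ln\ln t}.$$
The constants below do not depend on $K$. For large $t$ and $t<k\le2t$,
$$k^{-1}\le\delta\ell_t,\qquad k^{-1}+b_k\le C\delta\sqrt{\ell_t},\qquad\eta_k\le\delta,\qquad\ell_{2t}\ge\ell_t/2.$$
On the event $\{W_{k-1}\le2\ell_t\}$ we have $V_{k-1}\le4\ell_t$. Then (9) gives $\|U_k\|\le C\delta\sqrt{\ell_t}$ and $\mathbb E_{k-1}\|U_k\|^2\le C\delta\ell_t/t$. Hence $|Z_k|\le C\sqrt{\ell_t}\,\|U_k\|$ on this event, and
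$$|M_k|\le C\delta\ell_t,\qquad\mathbb E_{k-1}M_k^2\le C\delta\ell_t^2/t.$$

Let $\pi_k=\prod_{l=t+1}^k(1-\mu/l)$, so that $\pi_{2t}\to2^{-\mu}<\frac12$. Put $c_0=(\frac12-2^{-\mu})/3$ and consider the martingale
$$S_k=\sum_{l=t+1}^k\pi_l^{-1}M_l\,\mathbf 1\{W_{l-1}\le2\ell_t\},\qquad t\le k\le2t.$$
Freedman's inequality [15] states that a martingale started at zero, with increments bounded by $R$ and total conditional variance at most $\Sigma$, reaches $y>0$ with probability at most $\exp(-y^2/(2\Sigma+2Ry))$. Therefore
$$\mathbb P\Big(\max_{k\le2t}S_k>c_0\ell_t\Big)\le e^{-c/\delta}=(j\ln2)^{-cK}.$$
Choose $K$ with $cK>1$. Almost surely, $\max_{k\le 2t}S_k\le c_0\ell_t$ for all large $j$.

For such $j$, suppose that $W_t\le\ell_t$. Induction on $k$ in (12) gives
$$W_k\le\pi_kW_t+C\delta\ell_t+\pi_kS_k\le(\pi_k+2c_0)\ell_t\le2\ell_t,\qquad t\le k\le2t.$$
In particular $W_{2t}\le\ell_t/2\le\ell_{2t}$, so the supposition passes to the next block.

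By Part III, $\mathbb EV_t=o(\ell_t)$. Hence almost surely $W_t\le\ell_t$ for infinitely many $j$, and therefore for all large $j$. This proves $V_k=O(\varepsilon_k)$ a.s. ∎

The next theorem shows that no other processing of the same packets gives a better exponent. "Almost every" refers to Lebesgue measure. Exceptional parameters must be allowed, because a constant estimate is exact at one point.

**Theorem 2.** *Let Assumptions 1–5 hold and $0\le\nu<1$. For every causal fusion rule with transmitters (2), the following statements hold for almost every $\theta\in\Omega$.*

*(i) Under Assumption 6, with the outer trigger and any dependence among the sensors' dithers,*
$$\limsup_{k\to\infty}k^{2(1-\nu)}\mathbb EV_k\ge\Big(\frac{1-\nu}{5q|\mathcal N_1|\bar\psi e^B}\Big)^2.$$

*(ii) Under Assumption 6, with private dither and any measurable maps $Q_k:\mathbb R\to\mathbb R$ such that $\mathbb P(Q_k(\omega_{k,1})\ne0)=O(k^{-\nu})$,*
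$$\limsup_{k\to\infty}k^{1-\nu}\,\mathbb EV_k>0.$$

*(iii) If the noises are standard Gaussian and independent over times and sensors, then $\limsup_k k\,\mathbb EV_k>0$.*

Statement (iii) is the classical centralized limit and is included for completeness.

*Proof.* **Part I: The information that is needed.** Fix $\rho,\epsilon>0$. Suppose that $\limsup k^\rho\mathbb EV_k<\epsilon^2$ on a set of parameters of positive measure. By countable additivity and Fubini's theorem, there are an integer $k_0$ and a subset $E$ of a line parallel to $v$, of positive length, on which
$$\mathbb EV_{l-1}\le\epsilon^2l^{-\rho}\qquad\text{for all }l>k_0.\tag{13}$$
In case (iii), any unit vector serves as $v$. Draw $\theta$ uniformly from $E$, independently of all other randomness.

Let $Y^k=(Y_0,\dots,Y_k)$ be observations that determine $\hat\theta_{k,1}$, with $Y_0$ independent of $\theta$. Denote the conditional mutual information $I(\theta;Y_l\mid Y^{l-1})$ by $\mathcal I_l$. The Gaussian law maximizes entropy for a given second moment, so
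$$\sum_{l=1}^k\mathcal I_l\ge I(v^T\theta;v^T\hat\theta_{k,1})\ge\ln|E|-\tfrac12\ln(2\pi e\,\mathbb EV_k)\ge\frac\rho2\ln k-O(1).\tag{14}$$
In each case we bound $\mathcal I_l$ from above, using sensor 1's estimate to predict the next observation.

**Part II: Proof of (i).** Let $Y_0$ consist of all noises, losses and auxiliary randomness. Let $Y_l$ consist of the dithers at time $l$ and the symbols $\gamma^d_{l,1j}u_{l,j}$, $j\in\mathcal N_1$. By Assumption 6, the measurements of sensor 1 are the same for all $\theta\in E$ and are functions of $Y_0$. Thus $Y^k$ determines $\hat\theta_{k,1}$, and $Y^{l-1}$ determines $x_{l,1}$.

The dithers at time $l$ are independent of $(\theta,Y^{l-1})$. So $\mathcal I_l$ is at most the entropy of the received symbols given $Y^{l-1}$ and these dithers. In particular, it is finite.

A link with $\gamma^d_{l,1j}=0$ contributes nothing. On any other link, $u_{l,j}$ is determined by two bits, which compare $x_{l,j}$ with the thresholds $\tau=\pm\hat C_l-\omega_{l,j}$. The conditional entropy of a bit is at most the expected logarithmic loss of any predictor.

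Consider one of these bits. If $|\tau|>B$, it is known and costs nothing. Otherwise, guess it by putting $x_{l,1}$ in place of $x_{l,j}$. Assign the probability $\frac12e^{-|\tau-x_{l,1}|/r}$ to a wrong guess, where $r>0$. Then:

- a correct guess costs at most $e^{-|\tau-x_{l,1}|/r}$;
- a wrong guess costs $\ln2+|\tau-x_{l,1}|/r$, and occurs only if $\tau$ lies between $x_{l,1}$ and $x_{l,j}$.

The variables $\tau$, $\gamma^d_{l,1j}$ and $(x_{l,1},x_{l,j})$ are independent. The density of $\tau$ on $[-B,B]$ is at most $\frac12e^Bl^{-\nu}$. Integrating over $\tau$ and adding the two bits gives
$$\mathcal I_l\le qe^Bl^{-\nu}\sum_{j\in\mathcal N_1}\mathbb E\Big[2r+|\Delta_{l,1j}|\ln2+\frac{\Delta_{l,1j}^2}{2r}\Big].$$
Take $\rho=2(1-\nu)$ and $r=\sqrt2\,\bar\psi\epsilon l^{\nu-1}$. By (13), $\mathbb E\Delta_{l,1j}^2\le r^2$ for $l>k_0$. Since $\sqrt2(\frac52+\ln2)<5$,
$$\mathcal I_l\le\frac{5q|\mathcal N_1|\bar\psi e^B\epsilon}{l}.$$
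Now (14) forces $5q|\mathcal N_1|\bar\psi e^B\epsilon\ge1-\nu$. For every smaller $\epsilon$, the set considered in Part I is therefore null. This proves (i).

**Part III: Proof of (ii).** Keep $Y_0$, and let $Y_l=(\omega_{l,1},(u_{l,j})_{j\in\mathcal N_1})$. Let $P_x$ be the law of $Q_l(x+\omega)$ for a Laplace variable $\omega$.

Given $\theta$, $Y_0$ and all earlier dithers, the components of $Y_l$ are independent, and $u_{l,j}$ has the law $P_{x_{l,j}}$. Compare this with the product law in which every $P_{x_{l,j}}$ is replaced by $P_{x_{l,1}}$. The latter depends only on $Y^{l-1}$, so
$$\mathcal I_l\le\sum_{j\in\mathcal N_1}\mathbb E\,D_{\rm KL}(P_{x_{l,j}}\|P_{x_{l,1}})\le\sum_{j\in\mathcal N_1}\mathbb E\,\chi^2(P_{x_{l,j}}\|P_{x_{l,1}}).$$

Shifting a Laplace density by $\Delta$ changes it by a factor between $e^{-|\Delta|}$ and $e^{|\Delta|}$. The same bounds hold after applying $Q_l$. Put $z=e^{|\Delta_{l,1j}|}-1$ and $\zeta=P_{x_{l,1}}(u\ne0)$. Then $\zeta\le e^BP_0(u\ne0)\le Cl^{-\nu}$.

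The nonzero symbols contribute at most $z^2\zeta$ to $\chi^2$. The two probabilities of silence differ by at most $z\min\{\zeta,1-\zeta\}$, so silence also contributes at most $z^2\zeta$. Since $|\Delta_{l,1j}|\le2B$, we obtain
$$\mathcal I_l\le Cl^{-\nu}\,\mathbb EV_{l-1}.$$
With $\rho=1-\nu$, this is at most $C\epsilon^2/l$ for $l>k_0$, which contradicts (14) for small $\epsilon$.

**Part IV: Proof of (iii).** Let $Y_0$ consist of all dithers, losses and auxiliary randomness, and let $Y_l=(s_{l,j})_{j\le m}$. Given $\theta$, these bits are independent. Their success probabilities are uniformly Lipschitz in $\theta$ and bounded away from 0 and 1 on $\Omega$. Comparison with their law at the parameter $\hat\theta_{l-1,1}$ gives $\mathcal I_l\le C\,\mathbb EV_{l-1}$. With $\rho=1$ and small $\epsilon$, this again contradicts (14). ∎

**Remark 2.** Under Assumptions 1–6 and i.i.d. Gaussian noise, the best mean square exponent of the transmitter of [1], over all dither couplings and causal fusion rules, is exactly
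$$\min\{1,\;2(1-\nu)\}$$
for almost every parameter. There is no trade-off in the exponent for $\nu\le1/2$. For $\nu>1/2$, the upper and lower bounds also have the same dependence $(1-p)^{-2}$ on the loss probability.

Theorem 2(i) leaves room for another dither law, other thresholds, or a fusion rule that looks at future dithers. The next result covers all of these in the almost sure sense.

Replace (2) by a *convex transmitter*, defined as follows. Sensor $j$ is silent at time $k$ exactly when $\hat\theta_{k-1,j}$ lies in a convex set $\mathcal S_{k,j}\subset\Omega$. Otherwise it sends the index of the cell containing $\hat\theta_{k-1,j}$ in a partition of $\Omega$ into at most $J$ convex cells, where $J$ is fixed.

The sets and partitions may vary with $k$ and $j$ and may be random, measurably and with any law. They are drawn before the run, without reference to $\theta$, and may all be revealed to the sensors in advance. The outer trigger is a convex transmitter with $J=2$, for any dithers, thresholds and coding vectors.

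**Theorem 3.** *Let Assumptions 3–6 hold and $0\le\nu<1$. For any convex transmitters and any fusion rule with estimates in $\Omega$, almost every $\theta\in\Omega$ satisfies*
$$\mathbb P\Big(\kappa(k)=O(k^{-\nu})\ \text{ and }\ \|\tilde\Theta_k\|=o(k^{-(1-\nu)})\Big)=0.$$

*Proof.* Fix the transmitters, noises, losses and auxiliary randomness. The run is then a deterministic function of $\theta$. Let $E$ be the set of parameters for which $N(k)=O(k^{1-\nu})$ and $\|\tilde\Theta_k\|=o(k^{\nu-1})$. By Fubini's theorem, it suffices to show that $E$ is null. Suppose it is not.

Write $T_{k,j}:\Omega\to\{0,\dots,J\}$ for the map from estimate to symbol, with 0 for silence. Write $\mathcal B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Part I: Few transmitters are active.** The boundary of the convex hull of $E$ is null, so $E$ has a density point $\theta^*$ in the interior of that hull. Choose $\theta^1,\dots,\theta^s\in E$ and $a>0$ such that the convex hull of these points contains $\mathcal B(\theta^*,3a)$. Call a pair $(l,j)$ *active* if $\mathcal B(\theta^*,2a)\not\subset\mathcal S_{l,j}$.

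For large $l$, the values of $\hat\theta_{l-1,j}$ in the $s$ runs are within $a$ of $\theta^1,\dots,\theta^s$, respectively. By comparison of support functions, their convex hull contains $\mathcal B(\theta^*,2a)$. Since $\mathcal S_{l,j}$ is convex, an active pair then causes a transmission in at least one of these runs.

Hence at most $Ck^{1-\nu}$ pairs with $l\le k$ are active. Summing over dyadic blocks gives
$$\sum_{(l,j)\text{ active},\ l\le k}l^{\nu-1}\le C\ln k,\qquad k\ge2.\tag{15}$$

**Part II: Few boundaries pass near the parameter.** Let $\lambda>0$ be the measure of $E\cap\mathcal B(\theta^*,a)$. Fix $0<\epsilon<a/3$ and put $r_l=\epsilon l^{\nu-1}$. For some $k_0$, the set
$$E'=\{\theta\in E\cap\mathcal B(\theta^*,a):\ \|\tilde\Theta_{l-1}\|\le r_l\text{ for all }l>k_0\}$$
has measure at least $\lambda/2$.

Call an active pair $(l,j)$ *critical for $\theta$* if $\theta$ is within $3r_l$ of the boundary of $\mathcal S_{l,j}$ or of one of the cells. If $\theta\in E'$ and $T_{l,j}$ is not constant on $\mathcal B(\theta,3r_l)$, then $(l,j)$ is critical for $\theta$, because this ball lies in $\mathcal B(\theta^*,2a)$.

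For $r\le a$, the $r$-neighborhood of the boundary of a convex subset of $\Omega$ has volume at most $Cr$. Indeed, the inner and outer parallel bodies are convex and lie in a fixed ball, so their surface areas are uniformly bounded.

By (15), the number of critical pairs up to time $k$ therefore has integral at most $C\epsilon\ln k$ over $E'$. By Markov's inequality, this number is at most $\Gamma\epsilon\ln k$ on a set $E_k\subset E'$ of measure at least $\lambda/4$. The constant $\Gamma$ depends on neither $\epsilon$ nor $k$.

**Part III: Counting the estimates of sensor 1.** Fix $k>k_0$ and a line parallel to $v$. Sensor 1 has the same measurements at all points of this line. For $\theta\in E_k$ on the line, we reconstruct its run from all symbols up to time $k_0$ and a short list of later symbols.

Suppose that $l>k_0$ and $\hat\theta_{l-1,1}$ has been reconstructed. The estimate of a neighbor $j$ lies in
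$$\mathcal B(\hat\theta_{l-1,1},2r_l)\subset\mathcal B(\theta,3r_l).$$
If $T_{l,j}$ is constant on the smaller ball, the neighbor's symbol is known. Otherwise, read it from the list. The second case occurs only at critical pairs, so a list of length $\lfloor\Gamma\epsilon\ln k\rfloor$ suffices.

Thus $\hat\theta_{k,1}$ takes at most $(J+1)^{mk_0+\Gamma\epsilon\ln k}$ values on the part of $E_k$ in the line. Each value is within $r_k$ of the parameter that produced it. Integrating over the lines gives
$$\frac\lambda4\le|E_k|\le C\epsilon\,(J+1)^{mk_0}\,k^{\Gamma\epsilon\ln(J+1)-(1-\nu)}.$$
If $\epsilon$ is chosen with $\Gamma\epsilon\ln(J+1)<1-\nu$, the right side tends to zero as $k\to\infty$. This is a contradiction. ∎

**Remark 3.** For $\nu\ge1/2$, Theorem 3 matches the almost sure rate of Theorem 1(i) up to the factor $\ln\ln k$. Convexity of the silent set cannot be dropped. The inner trigger is silent on a union of two half-spaces, and by Theorem 1(ii) it has error $o(k^{-(1-\nu)})$ for every $\nu\in(1/2,1)$.

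Finally, sharing the dither is not enough if lost packets are compensated in expectation. The recursion of [1] is (7) with the outer trigger and
$$\hat\Delta_{k,ij}=k^\nu\big(\gamma^d_{k,ij}u_{k,j}/q-G_{k,i}\big),\tag{16}$$
where $G_{k,i}=\mathbb E_{k-1}u_{k,i}$. With a common dither, a natural variant is $G_{k,i}=u_{k,i}$.

**Proposition 1.** *Let Assumptions 1–5 hold with $p>0$ and uniformly bounded noise densities. Let $0\le\nu<1$ and let $\theta$ be interior to $\Omega$. For either choice of $G_{k,i}$ in (16), any gains and any dependence among the sensors' dithers,*
$$\liminf_{k\to\infty} k^{1-\nu}\,\mathbb EV_k>0.$$

*Proof.* The conditional probability of a transmission lies between $e^{-B}k^{-\nu}$ and $e^Bk^{-\nu}$. As a function of $x_{k,i}$, the mean $\mathbb E_{k-1}u_{k,i}$ has Lipschitz constant at most $e^Bk^{-\nu}$. Hence
$$\|U_k\|\le Ck^{\nu-1},\qquad\mathbb E_{k-1}\|U_k\|\le C/k,\qquad\|\mathbb E_{k-1}U_k\|\le C\sqrt{V_{k-1}}/k.$$
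The variance caused by the losses at time $k$ alone gives
$$\mathbb E_{k-1}\|U_k\|^2\ge\frac{\alpha^2p}{q}k^{2\nu-2}\|\psi_k\|^2\sum_{i,j}a_{ij}^2\,\mathbb E_{k-1}u_{k,j}^2\ge c\|\psi_k\|^2k^{\nu-2}.$$

Choose $a>0$ with $\mathcal B(\theta,a)\subset\Omega$, and put $\bar V_k=\min\{V_k,a^2\}$. If $k$ is large and $V_{k-1}\le a^2/4$, neither the projection nor the truncation acts. Therefore
$$\mathbb E_{k-1}\bar V_k\ge(1-C/k)\bar V_{k-1}+c\|\psi_k\|^2k^{\nu-2}.$$
If $V_{k-1}>a^2/4$, the bound $\bar V_k\ge\bar V_{k-1}-2a\|U_k\|$ gives the same inequality with a larger $C$.

Take expectations and iterate from $\lceil k/2\rceil$ to $k$. The products of the factors $1-C/l$ are bounded below, and $\sum_l\|\psi_l\|^2\ge ck$ on this range by Assumption 2. Hence $\mathbb EV_k\ge\mathbb E\bar V_k\ge ck^{\nu-1}$. ∎

## V. NUMERICAL EXAMPLE

The figures in this section are evaluated from formulas; no simulation is involved. The example of [1] has six sensors, $n=3$, i.i.d. standard Gaussian noise and $p=0.1$. Each sensor measures one coordinate of $\theta$, so Assumption 6 holds.

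The table lists the mean square exponents for the values of $\nu$ used in [1]. Attainment requires $2\sigma>1$. The limits hold for causal fusion rules and almost every parameter.

| $\nu$ | 0 | 0.1 | 0.2 | 0.4 | 0.6 |
|---|---|---|---|---|---|
| Private dither, any $Q_k$ (upper limit) | 1 | 0.9 | 0.8 | 0.6 | 0.4 |
| Common dither, outer trigger (optimal) | 1 | 1 | 1 | 1 | 0.8 |
| Common dither, inner trigger (optimal) | 1 | 1 | 1 | 1 | 1 |

For instance, [1] uses order $k^{0.9}$ packets for the exponent $0.9$. Algorithm 1 reaches it with the same trigger, $\nu=0.55$ and $O(k^{0.45})$ packets.

The reason is visible on one link whose ends agree, $x_{k,i}=x_{k,j}=x$ with $|x|\le\hat C_k$. The last column below takes $x=1$, $\nu=0.4$ and $k=10^5$.

| Reconstruction | $\mathbb E_{k-1}\hat\Delta_{k,ij}^2$ | Value |
|---|---|---|
| (16), as in [1] | $k^\nu q^{-1}\cosh x-\sinh^2x$ | $\approx170$ |
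| (16), common dither, $G_{k,i}=u_{k,i}$ | $k^\nu pq^{-1}\cosh x$ | $\approx17$ |
| (5) | $0$ | $0$ |

## VI. CONCLUSIONS

A common dither and a reconstruction that uses only contradicting bits raise the mean square exponent of the transmitter of [1] to $\min\{1,2(1-\nu)\}$, for large enough gains and any independent loss probability below one. With a blind direction and i.i.d. Gaussian noise, this exponent is optimal among causal fusion rules for almost every parameter. The smaller exponent $1-\nu$ can be caused either by private dithers or by compensating losses in expectation.

Two questions remain open here. For $\nu>1/2$, the almost sure bounds for convex transmitters differ by a factor $\ln\ln k$, and the optimal mean square constant is not determined. Transmitters with memory, such as send-on-delta schemes, are outside the scope of the communication lower bounds.
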